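# Probing Can Save Exponentially Many Model Evaluations in the Control of Bounded Jacobian Discrete-Time Systems via Interval Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many evaluations of the nonlinear model are needed for output-feedback control of bounded Jacobian discrete-time (DT) systems under bounded noise. The plants are incrementally exponentially stabilizable and detectable, and a state feedback is given. The constants in these properties and a bound on the row sums of the entrywise Jacobian bounds are fixed, while the total dimension $N$ grows. We construct a controller that injects a random signal proportional to the width of its own interval estimate. It uses polynomially many evaluations per step, its intervals always contain the state, and its root-mean-square gain is $O(\sqrt N)$. In the worst case, this gain is optimal up to a factor $\ln N$ among controllers with a polynomial budget. In contrast, deterministic controllers, and observers that must work for every input, have doubly exponential worst-case gain unless their budget is exponential. A deterministic separated design with polynomial budget and bounded gain exists if the Jacobian intervals still certify detectability after their radii are doubled, and the factor two is sharp. Only model evaluations are counted; the remaining arithmetic may be exponential.

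## I. Introduction

Output-feedback controllers are usually built in two stages. An observer is designed to work for every input, and a feedback law is then attached to it. Under bounded noise, interval observers are attractive for the first stage because they return guaranteed enclosures of the state [1], [2].

For bounded Jacobian DT systems, Khajenejad developed this approach with static [3] and dynamic [4] feedback. The gains are computed from entrywise Jacobian bounds, and the model is evaluated online at a few vertices of the current interval. The work in [4] advocates a separation principle and also feeds back the width of the enclosure of the nonlinearity. Its conditions are only sufficient. This leaves open which plants can be controlled with few model evaluations, what separation costs, and what width feedback can achieve.

Without a limit on evaluations, estimation is well understood: detectability is necessary [5] and sufficient [6] for a robustly stable estimator. The estimator in [6], however, solves a global optimization problem. Evaluation counts are a standard way to measure the difficulty of such problems [7], and polynomial counts were recently obtained for fixed points of $\ell_p$-contractions [8], [9]. Estimation leads to overdetermined equations, which these results do not cover.

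Probing is classical in dual control [10], [11], where it makes measurements more informative. Dither is also known to smooth nonlinearities [12], and random perturbations can make hard instances easy [13]. Here the measurements already determine the state under every input. Probing reduces the number of evaluations needed to decode them.

*Contributions.* Under Assumptions 1–3 below, with their constants fixed, we prove the following.

- Our main result (Theorem 2) is that random probing scaled by the interval width controls every such plant with polynomially many evaluations per step. The enclosures are guaranteed, and the root-mean-square gain is $O(\sqrt m)$, where $m$ is the number of inputs.
- In the worst case, this gain is optimal up to a logarithm for polynomial budgets. Deterministic controllers and separately designed observers need exponentially many evaluations to approach it (Theorem 3).
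- Separation has polynomial cost whenever the doubled Jacobian intervals certify detectability (Theorem 1). No smaller factor suffices (Theorem 3).

The degrees of the polynomials depend on the fixed constants and can be large. No result of [3], [4] is used in the proofs.

## II. Preliminaries

*Notation.* $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. Absolute values and inequalities are entrywise, $\mathbf 1$ is a vector of ones, and $a_+=\max(a,0)$. For a finite sequence $Z=(z_0,z_1,\dots)$ and $\rho\in(0,1)$, let $\|Z\|_\rho=\max_k\rho^{-k}\|z_k\|$.

We use three standard facts.

**Proposition 1 (Hoeffding Bounds [14, Ch. 2]).** A sum of $Q$ independent, centered variables in $[-a,a]$ is at least $t>0$ with probability at most $e^{-t^2/(2Qa^2)}$. If each of $Y_1,\dots,Y_J$ is an average of $Q$ independent variables in $[0,1]$, then
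$$\mathbb E\max_jY_j\le\max_j\mathbb EY_j+\sqrt{\ln J/(2Q)}.$$

**Proposition 2 (Adapted Gaussian Shifts).** Let $\xi=(\xi_0,\dots,\xi_{H-1})\sim\mathcal N(0,s^2I_d)$. Let $\delta$ be *adapted*, meaning that each block $\delta_k$ is a function of $\xi_0,\dots,\xi_{k-1}$, and suppose $\|\delta\|\le R$. Then, for every Borel set $E$,
$$\mathbb P(\xi+\delta\in E)^2\le e^{dR^2/s^2}\,\mathbb P(\xi\in E).$$

*Proof.* The earlier blocks of $\xi+\delta$ determine those of $\xi$. Given them, block $k$ has law $\mathcal N(\delta_k,s^2I)$. Its density ratio to $\mathcal N(0,s^2I)$ has second moment $e^{\delta_k^\top\delta_k/s^2}$. Integrate the blocks in reverse order and apply Cauchy–Schwarz. ∎

**Proposition 3 (Negative Type [15]).** Let $\mathsf d(Z,Z')=\sum_jc_j|Z_j-Z'_j|$, with $c_j\ge0$, be a weighted $\ell_1$ distance. For any points $U_1,\dots,U_h,V_1,\dots,V_h$,
$$\sum_{i,j}\mathsf d(U_i,U_j)+\sum_{i,j}\mathsf d(V_i,V_j)\le2\sum_{i,j}\mathsf d(U_i,V_j).$$

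## III. Problem Formulation

***System Assumptions.*** The plant is
$$x_{k+1}=f(x_k)+Bu_k+w_k,\qquad y_k=g(x_k)+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^l$ and $N=n+m+l\ge3$. We are given $r_0>0$ and $\eta\ge0$ such that $\|x_0\|\le r_0$ and $\|w_k\|,\|v_k\|\le\eta$. The noise may depend on the state and on everything the controller has done, but not on the controller's future random choices.

Fix $L,\kappa\ge1$ and $\rho\in(0,1)$. Constants in $O(\cdot)$ depend only on these three numbers.

**Assumption 1 (Bounded Jacobians).** The maps $f,g$ are differentiable on $\mathbb R^n$, and $f(0)=0$. For known matrices $A,F,C,G$,
$$|J_f(x)-A|\le F,\qquad|J_g(x)-C|\le G\qquad\forall x.\tag{2}$$
The matrices $M_f=|A|+F$, $M_g=|C|+G$ and $B$ have norm at most $L$.

**Assumption 2 (Incremental Stabilizability).** There is a continuous map $K$ with $\|K(z,x)\|\le L\|z-x\|$ and the following property. If $x_k$ solves (1) and
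$$z_{k+1}=f(z_k)+B\big(u_k+K(z_k,x_k)\big),\tag{3}$$
where $\|z_0-x_0\|\le b$ and $\|w_k\|\le b\rho^k$ for $k<T$, then $\|z_T-x_T\|\le\kappa b\rho^T$. The state feedback $K(\cdot,0)$ is available to the controller.

**Assumption 3 (Detectability).** If two sequences satisfy $\|z_0-x_0\|\le b$ and, for $k<T$,
$$\|z_{k+1}-f(z_k)-x_{k+1}+f(x_k)\|\le b\rho^k,\qquad\|g(z_k)-g(x_k)\|\le b\rho^k,$$
then $\|z_T-x_T\|\le\kappa b\rho^T$.

Assumption 3 is the exponential form of incremental input/output-to-state stability [5], [6]. It can sometimes be certified from (2) alone.

**Definition 1 (Detectability Margin).** The bounds (2) have *margin* $\lambda\ge1$ if $\|e_0\|\le b$ and
$$|e_{k+1}-Ae_k|\le\lambda F|e_k|+b\rho^k\mathbf 1,\qquad|Ce_k|\le\lambda G|e_k|+b\rho^k\mathbf 1\qquad(k<T)\tag{4}$$
together imply $\|e_T\|\le\kappa b\rho^T$.

By the mean value theorem, any such margin implies Assumption 3 for every plant obeying (2).

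A *scheme with budget $q\ge1$* is a causal, possibly randomized algorithm that knows the bounds, $B$ and all the constants above. At each step it reads $y_k$ and evaluates $(f,g)$ at up to $q$ adaptively chosen points. Its memory and arithmetic are unrestricted. For example, the controllers in [3], [4] are deterministic schemes with $q\le2(n+l)$.

**Problem 1.** Find a controller with budget polynomial in $N$ that stabilizes (1) with the smallest possible noise gain. Determine when it can be obtained from a separately designed observer.

## IV. Proposed Control Design

We first specify how performance is measured.

**Definition 2 (Framers and Gains).** Vectors $\underline x_k,\overline x_k$ are *correct framers* if $\underline x_k\le x_k\le\overline x_k$ in every run. A signal $e_k$ has *gain* $\gamma$ on a family of plants if, for some $\beta\in(0,1)$,
$$(\mathbb E\|e_k\|^2)^{1/2}\le\gamma(\beta^kr_0+\eta)$$
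for all $k$, all plants in the family, all $r_0,\eta$, and all admissible initial states and noises. The gain of a controller is that of $x_k$. The gain of framers is that of $\overline x_k-\underline x_k$.

**Definition 3 (Separated Observer).** A *separated observer with gain $\gamma$* is a scheme that also reads the inputs and, for every input sequence, returns correct framers with gain $\gamma$.

The design has three steps.

**(i) Certifying Framers.** A candidate trajectory is tested against the model. If it passes, the enclosure can safely be shrunk.

**(ii) Closing the Loop.** State feedback is applied to the center of the enclosure. Control then reduces to finding a candidate that passes.

**(iii) Finding Candidates by Probing.** A random input makes the relevant input-output map predictable from few evaluations.

### A. Interval Framers

Let $H$ be the least integer with $64\kappa^3L^3\rho^H\le1$, and put $\Lambda=2HL^H$. We divide time into episodes of length $H$ and index each episode from $0$. An episode starts with a center $\hat x$ and a radius $r$ satisfying
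$$\|x_0-\hat x\|\le r,\qquad\eta\le\rho^Hr.\tag{5}$$
Initially $\hat x=0$ and $r=\max(r_0,\rho^{-H}\eta)$.

Let $x^p_0=\hat x$ and $x^p_{k+1}=f(x^p_k)+Bu_k$. Since $f$ is $L$-Lipschitz, $\|x_k-x_k^p\|\le\Lambda r$ for $k\le H$. During the episode we use the framers $x_k^p\pm\Lambda r\mathbf 1$.

At the end of the episode, a candidate $Z=(z_0,\dots,z_H)$ has residual
$$\operatorname{res}(Z)=\max_{k<H}\max\Big\{\|z_0-\hat x\|,\ \frac{\|z_{k+1}-f(z_k)-Bu_k\|}{\rho^k},\ \frac{\|g(z_k)-y_k\|}{\rho^k}\Big\}.$$
Computing it takes $H$ evaluations. We say that $Z$ is *accepted* if $\operatorname{res}(Z)\le31\kappa^2L^3r$. Write $X=(x_0,\dots,x_H)$ for the true trajectory.

**Lemma 1 (Certificate).** We have $\operatorname{res}(Z)\le r+2L\|Z-X\|_\rho$. In particular, $Z$ is accepted if $\|Z-X\|_\rho\le15\kappa^2L^2r$. Every accepted $Z$ satisfies $\|z_H-x_H\|\le r/2$.

*Proof.* By (5), $\operatorname{res}(X)\le r$. The residual is $2L$-Lipschitz for $\|\cdot\|_\rho$, which gives the first two claims. For the third, apply Assumption 3 with $b=\operatorname{res}(Z)+r\le32\kappa^2L^3r$. ∎

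The next episode starts from
$$(\hat x^+,r^+)=\begin{cases}\big(z_H,\ \max(r/2,\rho^{-H}\eta)\big)&\text{if an accepted }Z\text{ was found},\\ \big(x^p_H,\ \Lambda r\big)&\text{otherwise.}\end{cases}\tag{6}$$
Both cases preserve (5). Hence the framers are correct however the candidates are produced.

### B. Closed-Loop System and Separation Principle

In each episode, define a nominal trajectory by
$$x^c_0=\hat x,\qquad\bar u_k=K(x_k^c,0),\qquad x^c_{k+1}=f(x^c_k)+B\bar u_k.$$
We apply
$$u_k=\bar u_k+\xi_k,\tag{7}$$
where $\xi=(\xi_0,\dots,\xi_{H-1})$ is a probing signal.

**Lemma 2 (Closed Loop).** Suppose that, given the past, each episode yields an accepted candidate with probability at least $1-1/(4\Lambda^2)$. Then the framers have gain $O(1)$. If also (7) is used and $\mathbb E[\|\xi\|^2\mid\text{past}]\le\nu^2r^2$, then the controller has gain $O(1+\nu)$.

*Proof.* By (6), $\mathbb E[(r^+)^2\mid\text{past}]\le r^2/2+\rho^{-2H}\eta^2$. The root-mean-square radius $a_j$ in episode $j$ is therefore $O(2^{-j/2}r_0+\eta)$, which proves the first claim.

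Assumption 2, applied to the zero solution, gives $\|x^c_k\|\le\kappa\rho^k\|\hat x\|$. Also $\|x_k^p-x_k^c\|\le\Lambda\|\xi\|$. Thus
$$\|x_k\|\le\kappa\rho^k(\|x_0\|+r)+\Lambda(r+\|\xi\|),\qquad k\le H.\tag{8}$$
Let $b_j$ be the root-mean-square norm of the state at the start of episode $j$. Since $\kappa\rho^H\le1/2$,
$$b_{j+1}\le b_j/2+(1+\Lambda+\Lambda\nu)a_j.$$
Iterating this and using (8) within episodes proves the second claim, with $\beta=2^{-1/(2H)}$. ∎

We first search for candidates without probing. The next lemma supplies an evaluation point that is informative about many pairs of candidates at once.

**Lemma 3 (Selection).** Let $\mathcal S$ be a finite set with a weighted $\ell_1$ distance $\mathsf d$. Let $E\subset\mathcal S^2$ contain at least a fraction $\alpha$ of all pairs, and let $h\ge2$ be an integer. Then there is $P\in\mathcal S$ such that at least a fraction $\alpha^{h^2}/(2h^3)$ of all pairs satisfy
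$$(Z,Z')\in E,\qquad\mathsf d(Z,P)+\mathsf d(Z',P)\le\Big(2+\frac1{h-1}\Big)\mathsf d(Z,Z').\tag{9}$$

*Proof.* Draw $U_1,\dots,U_h,V_1,\dots,V_h$ independently and uniformly from $\mathcal S$. By two applications of Jensen's inequality, all pairs $(U_i,V_j)$ lie in $E$ with probability at least $\alpha^{h^2}$.

Let $d_U$ and $d_V$ be the mean distances between distinct indices within the two groups. Let $d_{UV}$ be the mean distance across the groups. Average $\mathsf d(U_i,P)+\mathsf d(V_j,P)$ over $i,j$ and over the other $2h-2$ samples $P$. By Proposition 3, this average is
$$\frac{d_U+d_V}2+d_{UV}\le\Big(2+\frac1{h-1}\Big)d_{UV}.$$

On the above event, one of these fewer than $2h^3$ triples therefore satisfies (9). Each triple is uniform on $\mathcal S^3$. A union bound and averaging over $P$ finish the proof. ∎

**Theorem 1 (Separation Principle).** Under Assumptions 1–3, there is a deterministic separated observer with gain $O(1)$ and budget $2^{O(N)}$. If the bounds have margin $2$, the budget can be reduced to $N^{O(1)}$. In both cases, (7) with $\xi=0$ gives a controller with gain $O(1)$.

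*Proof.* By Lemma 2, it suffices to find an accepted candidate in every episode. Let $\mathcal S_0$ consist of all $Z$ with
$$z_k-x_k^p\in(\rho^Hr\,\mathbb Z^n)\cap[-\Lambda r,\Lambda r]^n,\qquad k\le H.$$
Then $\ln|\mathcal S_0|=O(N)$. Some $X^\circ\in\mathcal S_0$ satisfies $\|X^\circ-X\|_\rho\le r$, so $\operatorname{res}(X^\circ)\le b_0:=3Lr$. Exhaustive search proves the first claim.

Now assume margin $2$, and put $\lambda'=2+1/(2\kappa L)$. Suppose $e$ satisfies the hypotheses of Definition 1 with $(\lambda',b)$. Then it satisfies them with $(2,\ b+\|e\|_\rho/(2\kappa))$, and hence
$$\|e\|_\rho\le2\kappa b.\tag{10}$$

The residual is the maximum of at most $2HN$ scalar terms $|a_i^\top Z-\phi_i(Z)|$. Here $a_i^\top Z$ is an entry of $z_0$, of $\rho^{-k}(z_{k+1}-Az_k)$ or of $\rho^{-k}Cz_k$. By (2),
$$|\phi_i(Z)-\phi_i(Z')|\le\mathsf d_i(Z,Z'),$$
where $\mathsf d_i$ is, respectively, zero, an entry of $\rho^{-k}F|z_k-z_k'|$ or an entry of $\rho^{-k}G|z_k-z_k'|$.

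Say that $i$ *separates* $Z$ and $Z'$ if
$$|a_i^\top(Z-Z')|>\lambda'\mathsf d_i(Z,Z')+2b_0.$$
This can be checked without evaluations. If no index separates $Z$ from $X^\circ$, then (10) gives $\|Z-X\|_\rho\le13\kappa Lr$, so $Z$ is accepted.

Starting from $\mathcal S=\mathcal S_0$, repeat the applicable step below.

*Case 1: at least half of the pairs in $\mathcal S^2$ are separated.* Some $i$ separates at least a fraction $\alpha=1/(4HN)$ of all pairs. Choose $P$ by Lemma 3 for these pairs, with $\mathsf d=\mathsf d_i$ and $h=1+\lceil2\kappa L\rceil$. Evaluate $\phi_i(P)$ and discard every $Z$ with
$$|a_i^\top Z-\phi_i(P)|>\mathsf d_i(Z,P)+b_0.$$
This keeps $X^\circ$. By the triangle inequality, it removes a member of each pair satisfying (9). Hence at least a fraction $\alpha^{h^2}/(4h^3)$ of $\mathcal S$ is removed.

*Case 2: otherwise.* Some $Z\in\mathcal S$ is unseparated from at least half of $\mathcal S$. Test it, and stop if it is accepted. If it is not, discard all elements unseparated from it. This also keeps $X^\circ$.

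Since $\mathcal S$ never becomes empty, the procedure stops within $O(N^{h^2+1})$ rounds. Each round uses at most $H$ evaluations. ∎

### C. Control Design

We now obtain a polynomial budget without any margin. The starting point is that a function with entrywise derivative bounds can be predicted near a random point. Part (a) below adapts the rotation argument of Maurey and Pisier [16].

**Lemma 4 (Local Prediction).** Let $\psi:\mathbb R^d\to\mathbb R$ be differentiable with $|\partial_j\psi|\le p_j$, where the $p_j$ are known, $p_j\ge1/(2d)$ and $\sum_jp_j\le1$. Let $s,\sigma>0$ satisfy $s^2\ge2d\sigma^2$. There is a function $\psi^\sigma$ with the following properties.

(a) If $V\sim\mathcal N(0,s^2I_d)$, then $\mathbb P(|\psi^\sigma(V)-\psi(V)|>t)\le2e^{-t^2/(2\sigma^2)}$ for all $t>0$.

(b) For any given $\xi$, the values of $\psi$ at $M+1$ randomly chosen points determine a function $\hat\psi$ such that, for each $\|\delta\|\le R$,
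$$\mathbb E|\hat\psi(\delta)-\psi^\sigma(\xi+\delta)|^2\le e^{R^2/\sigma^2}(d\sigma^2+4R^2)/M.$$

*Proof.* Put $\vartheta_j=\sigma/(s\sqrt{p_j})\le1$. With entrywise products, define
$$\psi^\sigma(V)=\mathbb E_\zeta\,\psi(V\cos\vartheta+\zeta\sin\vartheta),\qquad\zeta\sim\mathcal N(0,s^2I_d).$$

(a) For each $\tau\in[0,1]$, the vectors
$$V_\tau=V\cos\tau\vartheta+\zeta\sin\tau\vartheta,\qquad V_\tau'=-V\sin\tau\vartheta+\zeta\cos\tau\vartheta$$
are independent, with law $\mathcal N(0,s^2I_d)$. Moreover,
$$\psi(V_1)-\psi(V)=\int_0^1\sum_j\partial_j\psi(V_\tau)\,\vartheta_jV'_{\tau,j}\,d\tau.$$
Given $V_\tau$, the integrand is a centered Gaussian with variance at most $s^2\sum_jp_j^2\vartheta_j^2\le\sigma^2$. Jensen's inequality in $\zeta$ and $\tau$ gives
$$\mathbb Ee^{\mu(\psi^\sigma(V)-\psi(V))}\le e^{\mu^2\sigma^2/2}\qquad\forall\mu\in\mathbb R,$$
and (a) follows.

(b) Put $a=\xi\cos\vartheta$, $b=\delta\cos\vartheta$ and $\Sigma=\operatorname{diag}(s^2\sin^2\vartheta_j)$. Let $W_\delta$ be the density ratio of $\mathcal N(b,\Sigma)$ to $\mathcal N(0,\Sigma)$. Draw independent $Y^1,\dots,Y^M\sim\mathcal N(0,\Sigma)$ and set
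$$\hat\psi(\delta)=\psi(a)+\frac1M\sum_{i=1}^M\big(\psi(a+Y^i)-\psi(a)\big)W_\delta(Y^i).$$
This estimator is unbiased, and its evaluation points do not depend on $\delta$.

Multiplying the law $\mathcal N(0,\Sigma)$ by $W_\delta^2$ gives $e^{b^\top\Sigma^{-1}b}$ times the law $\mathcal N(2b,\Sigma)$. Since $\tan\vartheta_j\ge\vartheta_j$,
$$b^\top\Sigma^{-1}b\le\sum_jp_j\delta_j^2/\sigma^2\le R^2/\sigma^2.$$
Finally, $|\psi(a+Y)-\psi(a)|^2\le\sum_jp_jY_j^2$. Under $\mathcal N(2b,\Sigma)$, the right side has mean at most $d\sigma^2+4R^2$. ∎

Two obstacles remain. First, the unknown is the initial state, whereas only the input is randomized. We trade the state error for a shift of the input, as in asymptotic coupling arguments [17]. Second, Lemma 4 controls each shift separately, so exponentially many shifts may still be mispredicted. We handle these with a sampled scenario tree, analyzed as in sparse sampling [18].

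**Theorem 2 (Control by Probing).** Under Assumptions 1–3, there is a randomized controller with budget $N^{O(1)}$ and gain $O(\sqrt m)$. Its framers are correct in every run and have gain $O(1)$ in closed loop. It has the form (7), where $\xi$ is Gaussian with standard deviation proportional to the current interval width.

*Proof.* Fix an episode and condition on its past. Set
$$d=mH,\qquad R=\kappa Lr,\qquad t=\frac{\rho^Hr}{2\Lambda},\qquad\epsilon=\frac1{24\Lambda^2},$$
$$s^2=\frac{dR^2}{\ln N},\qquad\sigma^2=\frac{t^2}{2\ln(2HN^2/\epsilon^2)},$$
$$M=\Big\lceil\frac{HNe^{R^2/\sigma^2}(d\sigma^2+4R^2)}{\epsilon t^2}\Big\rceil,\qquad Q=\Big\lceil\frac{H^2m\ln(1+2R/t)}{\epsilon^2}\Big\rceil.$$
Then $s^2\ge2d\sigma^2$. The ratio $R/t$ depends only on $L,\kappa,\rho$, so $M$ and $Q$ are $N^{O(1)}$. Define the finite sets of input shifts
$$\Delta_k=\{\delta_k\in t\mathbb Z^m:\|\delta_k\|\le R\rho^k\},\qquad\Delta=\Delta_0\times\dots\times\Delta_{H-1}.$$

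*Step 1: Prediction.* For $V\in\mathbb R^d$, let $z_0=\hat x$ and $z_{k+1}=f(z_k)+B(\bar u_k+V_k)$. Write
$$\Psi^x(V)=(z_k)_{k\le H},\qquad\Psi^y(V)=(g(z_k))_{k<H},\qquad\Psi=(\Psi^x,\Psi^y).$$
Apart from the known $z_0$, the map $\Psi$ has at most $HN$ scalar components.

For $j<k$, the derivatives of $z_k$ and $g(z_k)$ with respect to $V_j$ are bounded entrywise by $M_f^{k-1-j}|B|$ and $M_gM_f^{k-1-j}|B|$. For $j\ge k$ they vanish. For each component, these known bounds sum to at most $\Lambda/2$. Thus each component of $\Psi/\Lambda$ satisfies the hypotheses of Lemma 4, after $1/(2d)$ is added to each derivative bound.

Given $\xi$, apply Lemma 4(b) to every component and rescale by $\Lambda$. This gives a predictor $\hat\Psi$. Call $\delta\in\Delta$ *accurate* if
$$\|\hat\Psi(\delta)-\Psi(\xi+\delta)\|\le2\Lambda t=\rho^Hr.$$

Let $\xi\sim\mathcal N(0,s^2I_d)$, and let $\delta$ be adapted with values in $\Delta$. By Lemma 4(a), the set on which some normalized component has smoothing error above $t$ has Gaussian measure at most $\epsilon^2/N$. Since $e^{dR^2/s^2}=N$, Proposition 2 shows that $\xi+\delta$ lies in this set with probability at most $\epsilon$. Given $\xi$, Lemma 4(b) and Chebyshev's inequality show that some sampling error exceeds $t$ with probability at most $\epsilon$. Therefore
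$$\mathbb P(\delta\text{ is not accurate})\le2\epsilon\quad\text{for every adapted }\delta.\tag{11}$$

*Step 2: The scenario tree.* Build a tree of depth $H$ in which each non-leaf node has $Q$ children. Label its edges with independent $\mathcal N(0,s^2I_m)$ vectors. The path to a leaf $\omega$ defines a signal $\xi^\omega$. Using fresh samples, compute a predictor $\hat\Psi_\omega$ at every leaf.

A *policy* assigns an element of $\Delta_k$ to each node of depth $k<H$. It thus assigns a shift $\delta^\omega\in\Delta$ to each leaf. For a family $I=(I_\omega)$ of subsets of $\Delta$, define
$$\operatorname{risk}(I)=\max_{\text{policies}}Q^{-H}\,\#\{\omega:\delta^\omega\notin I_\omega\}.$$
Let $I^*_\omega$ be the set of accurate shifts at $\omega$. The controller does not know these sets. We claim that
$$\mathbb E\operatorname{risk}(I^*)\le3\epsilon.\tag{12}$$

To prove this, let $U_H(\xi,\delta)$ be the probability, over the predictor's samples, that $\delta$ is not accurate. Recursively set
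$$U_k(\xi_{<k},\delta_{<k})=\max_{\delta_k\in\Delta_k}\mathbb E_{\xi_k}U_{k+1}(\xi_{\le k},\delta_{\le k}).$$
The maximizers define an adapted shift, so $U_0\le2\epsilon$ by (11).

Define $\hat U_k$ on the tree by the same recursion. At the leaves, use the indicator of inaccuracy, and replace each expectation by the average over the children. Then $\hat U_0=\operatorname{risk}(I^*)$.

Fix a node of depth $k$ and condition on the labels leading to it. For fixed $\delta_{\le k}$, the values at its children are independent, identically distributed and in $[0,1]$. Also $\sqrt{\ln|\Delta_k|/(2Q)}\le\epsilon/H$. Proposition 1 and backward induction give
$$\mathbb E[\hat U_k\mid\xi_{<k}]\le U_k+(H-k)\epsilon/H$$
for every fixed $\delta_{<k}$. Taking $k=0$ proves (12).

*Step 3: Removing conflicts.* Say that $\delta,\delta'\in\Delta$ *conflict* at $\omega$ if
$$\|\hat\Psi^y_\omega(\delta)-\hat\Psi^y_\omega(\delta')\|_\rho\le8R\quad\text{and}\quad\|\hat\Psi^x_\omega(\delta)-\hat\Psi^x_\omega(\delta')\|_\rho>12\kappa LR.$$
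Two accurate shifts never conflict. Indeed, the first inequality places their exact outputs within $10R$ in $\|\cdot\|_\rho$, and $\|B(\delta_k-\delta_k')\|\le2LR\rho^k$. By Assumption 3, their exact states are within $10\kappa LR$. Their predicted states are then within $12\kappa LR$.

The controller chooses a family $I$ of least risk among those in which every $I_\omega$ is free of conflicts. This is a finite search that needs no further evaluations. Since $I^*$ is such a family,
$$\operatorname{risk}(I)\le\operatorname{risk}(I^*).\tag{13}$$

*Step 4: Execution.* The controller walks down the tree, choosing a child uniformly at random at each step. It uses the edge labels as $\xi_k$ in (7). On reaching a leaf $\omega$, it looks for $\hat\delta\in I_\omega$ with
$$\|\hat\Psi^y_\omega(\hat\delta)-(y_k)_{k<H}\|_\rho\le4R.\tag{14}$$
If it finds one, it tests the candidate $Z=\hat\Psi^x_\omega(\hat\delta)$. It then applies (6).

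*Step 5: Success probability.* For the analysis only, let $z_k$ solve (3) from $z_0=\hat x$ along the true trajectory. By (5) and Assumption 2,
$$\|z_k-x_k\|\le\kappa r\rho^k,\qquad\|K(z_k,x_k)\|\le R\rho^k.$$
Round $K(z_k,x_k)$ toward zero to obtain $\delta_k\in\Delta_k$.

Condition on the tree, the predictors and any independent randomness of the noise. The noise cannot foresee the walk, so $\delta_k$ depends only on the node reached at depth $k$. It therefore defines a policy. The final leaf is uniform, and (12) and (13) give
$$\mathbb P(\delta\in I_\omega\cap I^*_\omega)\ge1-6\epsilon=1-1/(4\Lambda^2).$$

Suppose this event occurs. The rounding, the prediction and the measurement noise each contribute an error of at most $\rho^Hr$. Hence
$$\|\hat\Psi^x_\omega(\delta)-X\|_\rho\le3R,\qquad\|\hat\Psi^y_\omega(\delta)-(y_k)_{k<H}\|_\rho\le4R.$$
Thus (14) has a solution in $I_\omega$. The predicted outputs of any such solution $\hat\delta$ are within $8R$ of those of $\delta$. The two shifts do not conflict, so
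$$\|Z-X\|_\rho\le12\kappa LR+3R\le15\kappa^2L^2r.$$
By Lemma 1, $Z$ is accepted.

*Step 6: Gain and budget.* The applied signal has law $\mathcal N(0,s^2I_d)$. Each of its entries $\zeta$ satisfies $\mathbb Ee^{\zeta^2/(4s^2)}=\sqrt2$. Jensen's inequality therefore gives
$$\mathbb E\|\xi\|^2\le4s^2\ln(2d)=O(m)\,r^2.$$
Lemma 2 now yields both gains. An episode uses $O(Q^HNM)=N^{O(1)}$ evaluations and $H$ calls to the state feedback. ∎

**Remark 1.** The entrywise form of (2) is used in Lemma 4. It provides fixed weights $p_j$, so that each component can be smoothed with its own Gaussian. The required accuracy then costs only $R^2/\sigma^2=O(\ln N)$ in the exponent.

### D. Optimality of the Design

We now show that randomization is needed, that the gain in Theorem 2 is nearly optimal, and that the margin in Theorem 1 cannot be lowered. The proof follows the resisting-oracle method [7].

**Theorem 3 (Lower Bounds).** For every $\lambda\in[1,2)$ there are $\kappa\ge1$ and $c>0$ such that the following holds for infinitely many $N$. There are bounds (2) with margin $\lambda$, with $m=n\ge cN$ and $B=I$. Every smooth plant obeying these bounds with $f(0)=0$ satisfies Assumptions 1–3, with $L=2$, $\rho=1/2$ and a common linear $K$. On this family:

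(a) Every deterministic controller and every separated observer, randomized or not, with budget $q\le e^{cN}$ has gain at least $\exp(e^{cN})$.

(b) Every controller with budget $q$, randomized or not, has gain at least $c\sqrt N/\ln(qN)$.

Both statements remain true if an evaluation also returns all derivatives.

*Proof.* *The bounds.* Choose $D\ge3$, with $D+1$ a power of two, and $\varepsilon\in(0,1/3)$ such that
$$\theta:=\frac{D+1}{2D(1-\varepsilon)}<\frac1\lambda.$$
Let $n$ be a large multiple of $D$, and split the state into blocks of length $D$. For each block and each $s\in\{\pm1\}^D$, let $C$ have a row equal to $s^\top/D$ on that block and zero elsewhere. Thus $N=(2+2^D/D)n$. Set
$$A=2I,\qquad F=0,\qquad G=\frac\theta n\mathbf 1\mathbf 1^\top,\qquad K(z,x)=-2(z-x).$$

We have $\|Ce\|\ge\max(\|e\|_1/n,\ \|e\|/D)$. The second inequality in (4) therefore implies $\|e_k\|\le Db\rho^k/(1-\lambda\theta)$. The first inequality then gives margin $\lambda$, with $\rho=1/2$ and
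$$\kappa=2+\frac{4D}{1-\lambda\theta}.\tag{15}$$
Assumption 2 holds because (3) gives $z_{k+1}-x_{k+1}=-w_k$.

*The hidden state.* Delete the constant column from the Sylvester–Hadamard matrix of order $D+1$, and let $\mathcal Z_0\subset\{\pm1\}^D$ be the set of rows. Every coordinate is balanced, and distinct rows have $\ell_1$ distance $D+1$. Draw $z$ uniformly from $\mathcal Z_0^{n/D}$.

Each entry of $Cz$ ranges over an interval of length at most $(D+1)/D$. Let $y^\circ$ be the vector of midpoints, and put $a_z=Cz-y^\circ$. Then $\|a_z\|\le\theta(1-\varepsilon)\le1$. Consequently,
$$g_z(x)=Cx-a_z\phi_z(x)$$
obeys (2) whenever $|\partial_j\phi_z|\le1/((1-\varepsilon)n)$ for all $j$.

*The reference run.* Take $r_0=1$ and $\eta=4$. Run the scheme, answer its evaluations as if $g(x)=Cx$, and feed it the measurements
$$y_k=C\pi_k+2^ky^\circ,\qquad\pi_0=0,\quad\pi_{k+1}=2\pi_k+u_k.$$
If the scheme is undefined on such data, extend it arbitrarily. This run is independent of $z$.

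Compare it with the real run on the plant $g_z$, with $x_0=z$, $w_k=0$ and the same random choices. Let $v_k=a_z(\phi_z(x_k)-2^k)$ if this vector has norm at most $4$, and let $v_k=0$ otherwise. While the inputs agree, $x_k=\pi_k+2^kz$. By induction, the two runs coincide through time $T$ if
$$\phi_z\text{ vanishes near each reference evaluation point},\qquad|\phi_z(\pi_k+2^kz)-2^k|\le4\tag{16}$$
up to that time.

Distinct values of $z$ are at distance $2$, and there are at least four of them. Hence any vector $x'$ determined by the reference run satisfies
$$\mathbb P\big(\|\pi_T+2^Tz-x'\|<2^T\big)\le1/4.\tag{17}$$

*Proof of (a).* For an observer, take $u\equiv0$. For both kinds of scheme, the $\pi_k$ are then deterministic. Define
$$\phi^0_z(x)=\max_{k\le T}\Big(2^k-\frac{\|x-\pi_k-2^kz\|_1}{(1-\varepsilon)n}\Big)_+.$$
Let $\phi_z$ be the convolution of $(\phi_z^0-1)_+$ with a smooth probability density supported in $[-\frac14,\frac14]^n$. It has the required derivative bounds and is within $2$ of $\phi^0_z$. It also vanishes near every zero of $\phi_z^0$.

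Call a point $a$ *close to $z$* if $\|a-z\|_1\le(1-\varepsilon)n$. Clipping $a$ to $[-1,1]^n$ does not increase this distance, and after clipping it equals $n-a^\top z$. By Proposition 1, a fixed point is close to $z$ with probability at most $e^{-c_0n}$, where $c_0=\varepsilon^2/(2D)$.

Consider the following test points:

- $(x-\pi_k)/2^k$, for $k\le T$ and each reference evaluation point $x$ up to time $T$;
- $(\pi_j-\pi_k)/(2^k-2^j)$, for $j<k\le T$.

There are at most $2q(T+1)^2$ of them, and they are independent of $z$. If none is close to $z$, then $\phi^0_z$ vanishes at all evaluation points, and $\phi^0_z(\pi_j+2^jz)=2^j$ for all $j\le T$. In that case (16) holds.

For $q\le e^{c_0n/2}$, take $T+1=\lfloor e^{c_0n/4}/3\rfloor$. The runs then coincide with probability at least $3/4$. Apply (17), with $x'=0$ for a controller and with $x'$ the midpoint of the framers for an observer. With probability at least $1/2$, the state or the interval width, respectively, has norm at least $2^T$. Thus any gain $\gamma$ satisfies $5\gamma\ge2^T/\sqrt2$, which proves (a).

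*Proof of (b).* The $\pi_k$ may now be random, so the plant must not depend on them. Suppose the controller has gain $\gamma$; necessarily $\gamma\ge1$. Let $T$ be the least integer with $2^T\ge20\gamma$, and put
$$\Gamma=40\gamma\sqrt{T+1}\ge2^T,\qquad\mu=\frac\varepsilon{3\Gamma^2},\qquad\psi(t)=\frac1\mu\ln\Big(1+\varepsilon\sin\frac{\mu t}\varepsilon\Big).$$
Differentiation gives $\psi(0)=0$, $\psi'(0)=1$, $|\psi'|\le1/(1-\varepsilon)$ and $|\psi''|\le6\mu/\varepsilon$. Hence $|\psi(t)-t|\le1$ for $|t|\le\Gamma$.

Choose a smooth $\chi$ with $0\le\chi'\le1$, $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$. Then $|\chi(\tau)-\tau_+|\le2$. Define
$$\tau_z(x)=\frac1n\sum_j\psi(z_jx_j),\qquad\phi_z=\chi\circ\tau_z.$$
This $\phi_z$ has the required derivative bounds.

For fixed $x$, we have $\mathbb Ee^{\mu\psi(z_jx_j)}=1$ for every $j$, because $z_j$ is balanced. Hölder's inequality within blocks and independence between blocks give $\mathbb Ee^{\mu n\tau_z(x)/D}\le1$. Therefore
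$$\mathbb P(\tau_z(x)\ge1)\le e^{-\mu n/D}.$$
For fixed $\pi$ with $\|\pi\|\le2\Gamma$, Proposition 1 gives
$$\mathbb P(|z^\top\pi|>n)\le2e^{-n/(8D\Gamma^2)}\le2e^{-\mu n/D}.$$

Let $\mathcal E$ be the event that, up to time $T$ in the reference run, $\tau_z<1$ at every evaluation point and $|z^\top\pi_k|\le n$ whenever $\|\pi_k\|\le2\Gamma$. Then
$$\mathbb P(\mathcal E)\ge1-(q+2)(T+1)e^{-\mu n/D}.\tag{18}$$

Suppose that $\mathcal E$ holds and that the real run has $\|x_k\|\le\Gamma$ for all $k\le T$. If the runs agree before step $k$, then $\|\pi_k\|\le2\Gamma$, and so $|\tau_z(x_k)-2^k|\le2$. This gives (16) at step $k$. By induction, the runs coincide through time $T$.

In the real run, $\mathbb E\|x_k\|^2\le25\gamma^2$. Hence
$$\mathbb P\big(\max_{k\le T}\|x_k\|>\Gamma\big)\le\tfrac1{64},\qquad\mathbb P\big(\|x_T\|\ge2^T\big)\le\tfrac1{16}.$$
Together with (17) for $x'=0$, this gives $\mathbb P(\mathcal E)\le\frac1{64}+\frac1{16}+\frac14<\frac12$. By (18),
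$$\frac{\varepsilon n}{4800\,D\gamma^2(T+1)}\le\ln\big(2(q+2)(T+1)\big).$$
If $\gamma\le\sqrt N$, then $T+1$ is at most a constant times $\ln N$, and (b) follows. If $\gamma>\sqrt N$, then (b) is immediate.

In both parts, $g_z$ agrees with $x\mapsto Cx$ in a neighborhood of each evaluation point. Derivatives therefore reveal nothing more. ∎

## V. Illustrative Example

Let $n$ be a multiple of three, and consider
$$x_{k+1}=2x_k+u_k+w_k,\qquad y_k=Cx_k+h(x_k)+v_k.$$
For each block $(a,b,c)$ of three states, $C$ measures the eight averages $(\pm a\pm b\pm c)/3$. The nonlinearity satisfies $|\partial h_i/\partial x_j|\le\theta/n$.

For $\theta=2/5$, the calculation leading to (15) gives margin $2$ with $\kappa=62$. Theorem 1 then provides a deterministic separated design with polynomial budget and gain $O(1)$.

For $\theta=3/4$, these are the bounds of Theorem 3 with $D=3$, $\varepsilon=1/9$, $\lambda=1$ and $\kappa=50$. A single measurement still determines the state to within $O(\eta)$, whatever the input. The worst-case gains nevertheless differ greatly:

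| Controller | Evaluations per step | Gain |
|---|---|---|
| Separated design of Theorem 1 | $2^{O(n)}$ | $O(1)$ |
| Any deterministic controller | at most $e^{cn}$ | at least $\exp(e^{cn})$ |
| Probing design of Theorem 2 | polynomial | $O(\sqrt n)$ |
| Any randomized controller | polynomial | $\Omega(\sqrt n/\ln n)$ |

The second row covers deterministic static or dynamic feedback of any order from framers evaluated at polynomially many vertices.

## VI. Conclusion and Future Work

Under Assumptions 1–3 with fixed constants, feeding back the interval width as the amplitude of a random input gives guaranteed enclosures and gain $O(\sqrt m)$ with polynomially many model evaluations. In the worst case, that gain is optimal up to a logarithm for polynomial budgets, while deterministic controllers and separated observers need exponentially many evaluations to reach it. A detectability margin of two is exactly what guarantees that separation has polynomial cost.

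These results concern evaluation counts, and our constructions use exhaustive finite searches. Future work includes finding plant classes for which probing can be decoded in polynomial time, lowering the degree of the polynomial, and closing the logarithmic gap in the gain.
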